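# A Sharp Information-Theoretic Law for Variance-Invariance-Covariance Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-Invariance-Covariance Regularization (VICReg) is usually linked to information maximization through a Gaussian approximation, under which $k$ embedding dimensions are worth on the order of $k$ nats. In this paper, we determine what they are worth without that approximation. A VICReg solution with $k$ features predicts every downstream task with error at most the task's invariance loss divided by the next eigenvalue of the augmentation graph. We prove that the information needed to meet this guarantee within a factor $s$ is $\Theta(k^{1/\lfloor s\rfloor})$, in the worst case over data distributions, for every non-integer $s>1$. For $s$ of order $\log k$, it falls to $\log k+O(1)$ nats. From this law we derive an inequality with optimal exponent between the true information objective and its log-determinant surrogate. We also show that entropy maximization achieves in logarithmic dimension what covariance regularization can require linear dimension to achieve. The main tool is a dimension-free quantization theorem for vector-valued functions on arbitrary graphs.

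## 1 Introduction

Self-supervised learning (SSL) trains an encoder to agree on augmented views of an input while avoiding collapse. VICReg [2] prevents collapse by regularizing the covariance of the embedding. Shwartz-Ziv et al. [1] interpret it as information maximization, with the entropy of the embedding replaced by a log-determinant. They point out that this is only an upper bound on the entropy, and they report better accuracy with sharper estimators. They also suggest that generalization comes from an implicit compression of the representation (see also [7]).

A second line of work describes VICReg spectrally. Its solution consists of the first $k$ eigenfunctions of the augmentation graph, and these predict every task that is nearly invariant to the augmentations [3–6]. This description gives guarantees, but it counts dimensions and not information.

Three questions remain between these descriptions. How much information does the spectral guarantee require? How far is the log-determinant from the entropy? Can maximizing entropy accomplish something that VICReg cannot?

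A simple example suggests the answer. Suppose the data contain $b$ independent, nearly invariant bits. A product of $j$ of them has about $j$ times the invariance loss of one bit. For fixed $j$ there are on the order of $b^j$ such products. They are uncorrelated, so VICReg spends a dimension on each, although they add no information. We prove that this example is extremal among all distributions.

The contributions are the following.

1. We determine the information needed to match the guarantee of $k$ VICReg features within a factor $s$. It is of order $k$ for $1<s<2$, of order $k^{1/2}$ for $2<s<3$, and so on (Section 3).
2. We bound the true information objective by a root of its log-determinant surrogate, with the optimal exponent, and deduce implicit compression (Section 4).
3. We prove an exponential separation in dimension between all covariance regularizers and the pairwise-distance entropy objective of [1] (Section 5).
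4. We give a downstream generalization bound for VICReg features compressed to $\log_2k+O(1)$ bits (Section 6).

## 2 Background & Preliminaries

Logarithms are natural. The letter $C$ denotes absolute constants, and $C_s$ denotes constants that depend only on $s$.

### 2.1 Self-Supervised Learning

Let $(X,X')$ be a positive pair on a finite set $\mathcal X$, with both marginals equal to a distribution $\mu$ of full support. No bound below depends on $|\mathcal X|$. An *encoder* is a map $f$ from $\mathcal X$ to a Euclidean space of any dimension. Its invariance loss is

$$Q(f)=\mathbb E\|f(X)-f(X')\|^2 .$$

A *task* is a function $g:\mathcal X\to\mathbb R$. For a labeling $y$ of $\mathcal X$, we write $\alpha=\mathbb P(y(X)\ne y(X'))$.

The quadratic form $Q$ on $L^2(\mu)$ has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_1=1,\phi_2,\dots$. For an integer $k\ge1$ and a real $\lambda>0$, our only hypothesis is

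$$\text{at most }k\text{ eigenvalues are smaller than }\lambda. \tag{H}$$

It holds with $\lambda=\lambda_{k+1}$ whenever this eigenvalue is positive.

**Variance-Invariance-Covariance Regularization.** The population VICReg loss has the form $Q(f)+\Psi(\operatorname{Cov}f(X))$. When $\Psi$ enforces identity covariance in dimension $k-1$, a minimizer is $F=(\phi_2,\dots,\phi_k)$ [3]. Together with the constant, this gives $k$ features. Expanding a task in eigenfunctions yields

$$\min_{w,w_0}\ \mathbb E\big(g(X)-\langle w,F(X)\rangle-w_0\big)^2\le \frac{Q(g)}{\lambda}\qquad\text{for every task }g. \tag{1}$$

This is the guarantee behind the spectral theory of SSL [4, 5].

### 2.2 Information Objectives

Let $Z=f(X)+\xi$, where $\xi$ is independent standard Gaussian noise, and set

$$I(f)=I(X;Z),\qquad J_\tau(f)=I(f)-\tfrac\tau2Q(f).$$

Up to a constant, $I(f)$ is the entropy of $Z$. The objective $J_1$ is the variational lower bound on $I(Z;X')$ considered in [1], taken with fixed isotropic noise. Recent methods optimize this smoothed entropy directly [14]. The Gaussian approximation replaces $I(f)$ by its upper bound $\frac12\log\det(\mathrm{Id}+\operatorname{Cov}f(X))$.

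### 2.3 Information Theory and Spectral Methods

Dubois et al. [8] determine the rate needed for tasks that are exactly invariant under an equivalence relation. For approximately invariant tasks, Johnson et al. [5] show that eigenfunctions are optimal when the resource is the dimension of a linear probe.

Eldan [9] and El Alaoui and Montanari [10] decompose a measure into components of small average covariance, with an information cost bounded by a log-determinant. This is again the Gaussian accounting, and under (H) it can be of order $k$ or larger.

The closest result to our main tool is due to Kwok et al. [11]. They approximate a *scalar* function $g$ by one with $O(k)$ values, with squared error $O(Q(g)/\lambda_k)$. Applied coordinatewise to an encoder, this uses a number of values exponential in the dimension. Our bounds are independent of the dimension. Like [11] and the higher-order Cheeger inequalities [12], we test the spectrum against Lipschitz functions of an embedding.

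## 3 The Information Content of the VICReg Guarantee

### 3.1 A Law Relating Dimensions to Information

A *representation* is any random variable $U$ jointly distributed with $X$. We call it *$s$-sufficient* if it meets (1) within a factor $s$:

$$\mathbb E\operatorname{Var}(g(X)\mid U)\le s\,\frac{Q(g)}{\lambda}\qquad\text{for every task }g. \tag{2}$$

The same $U$ must serve all tasks. Define

$$R(k,s)=\sup\ \inf\{I(X;U):U\text{ is }s\text{-sufficient}\},$$

where the supremum is over all positive-pair distributions and all $\lambda$ that satisfy (H).

An *$M$-cell code* is a representation of the following form. A partition of $\mathcal X$ into at most $M$ cells is drawn independently of $X$, and $U$ consists of the partition and the cell of $X$. It stores $\log_2M$ bits per input, and $I(X;U)\le\log M$.

**Theorem 1.**

*(a) For every non-integer $s>1$, as $k\to\infty$,*

$$R(k,s)=\Theta_s\big(k^{1/\lfloor s\rfloor}\big).$$

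*For $0<s<1$, $R(k,s)=\infty$.*

*(b) Uniformly for $2\le s\le\frac13\log k$,*

$$\tfrac1{11}\,s\,k^{1/(3s)}\le R(k,s)\le C\,s\,k^{C/s}.$$

*(c) For $s=C\log(2k)$, we have $\log k\le R(k,s)\le\log k+C$.*

*Each upper bound is achieved by an $M$-cell code with $\log M$ at most that bound. If $s$ is replaced by $s+1$ in (2), the cell can be taken to be the argmax of $M$ affine functions of the VICReg features $F(X)$.*

*Proof.* See Appendix E. ∎

Thus, on every distribution, a factor $2.01$ in the error bound reduces the required information to $O(\sqrt k)$ nats. By (b), the logarithmic factor in (c) is necessary for any representation with $O(\log k)$ nats.

### 3.2 Quantizing an Arbitrary Encoder

Call a pair $(s,M)$ *admissible for $k$* if, whenever (H) holds, every encoder $f$ has a set $B$ of at most $M$ centers with

$$\mathbb E\operatorname{dist}(f(X),B)^2\le s\,\frac{Q(f)}{\lambda}. \tag{3}$$

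**Theorem 2.** *For all integers $k,j\ge1$, there are admissible pairs with:*

*(a) any given $s>j$, and $\log M\le C_sk^{1/j}$;*

*(b) $s=Cj$ and $\log M\le Cjk^{1/j}$;*

*(c) $s=C\log(2k)$ and $M\le Ck$.*

*Proof.* See Appendices B–D. ∎

The factor $j$ has a geometric source. On unit vectors, the map $u\mapsto u^{\otimes j}$ increases squared distances by a factor of at most $j$. By (H), the tensor powers of a sufficiently invariant encoder therefore have a substantial component in some $k$-dimensional subspace. We show that only $\exp(O(k^{1/j}))$ nearly orthogonal directions can have this property. To keep the exact factor $j$, we subtract these directions through maps that never increase the invariance loss.

Part (c) has a converse on every distribution. Suppose an $M$-cell code has error at most $\sigma Q(g)$ for all $g$. Conditioning on a partition is a projection of rank at most $M$, so the errors of $\phi_1,\dots,\phi_{2M}$ sum to at least $M$. Hence $\sigma\ge1/(2\lambda_{2M})$. The best such $\sigma$ with $M=Ck$ cells therefore lies between $1/(2\lambda_{2M})$ and $C\log(2k)/\lambda_{k+1}$.

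## 4 Information Optimization and the Log-Determinant Surrogate

Denote the optimal values of the true and the surrogate objectives by

$$\mathcal I(\tau)=\sup_fJ_\tau(f),\qquad \mathcal D(\tau)=\sup_f\Big\{\tfrac12\log\det(\mathrm{Id}+\operatorname{Cov}f(X))-\tfrac\tau2Q(f)\Big\}.$$

The Gaussian bound states that $\mathcal I(\tau)\le\mathcal D(\tau)$. A constant change in the invariance weight makes a much stronger inequality true.

**Theorem 3.** *Let $s>1$ be a non-integer and let $j=\lfloor s\rfloor$.*

*(a) Under (H), every encoder satisfies*

$$I(f)\le C_sk^{1/j}+\frac{s\,Q(f)}{2\lambda}.$$

*(b) For every positive-pair distribution and every $\tau>0$,*

$$\mathcal I(s\tau)\le C_s\big(1+\mathcal D(\tau)\big)^{1/j}.$$

*(c) Under (H), every encoder with $J_{s/\lambda}(f)\ge0$ satisfies $I(f)\le C_sk^{1/j}$.*

*In none of these statements can the exponent $1/j$ be lowered.*

*Proof.* See Appendix F. ∎

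By (b), a large surrogate value at weight $s\tau$ can be accurate up to constants only if the value at weight $\tau$ is at least of the order of its $j$-th power. Otherwise the surrogate overstates what any encoder achieves.

Part (c) is an implicit compression theorem. The constant encoder has objective value zero. Every encoder that scores at least as well as collapse therefore retains only $O(k^{1/j})$ nats, whatever its architecture, width or training procedure.

## 5 VICReg vs. Entropy Maximization

### 5.1 Covariance Regularization Can Require Linear Dimension

**Theorem 4.** *Let $1\le D<k$ and $0<\alpha_0\le1$. There is a distribution with $k$ equally likely classes that has $\alpha\le\alpha_0$, satisfies (H) with $\lambda=2$, and has the following property. For every $\Psi$ and every $d\le D$, each minimizer $f:\mathcal X\to\mathbb R^d$ of $Q(f)+\Psi(\operatorname{Cov}f(X))$ maps $k-D$ classes to a single point.*

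*Consequently $I(f)\le(D/k)\log(ek)$, and every classifier based on $f$ has error at least $1-(D+1)/k$.*

*Proof.* See Appendix G. ∎

For $D=o(k/\log k)$, the information in every VICReg minimizer tends to zero. The construction uses the known sensitivity of eigenvectors to weakly attached sets [16].

### 5.2 Entropy Maximization Succeeds in Logarithmic Dimension

The pairwise-distance estimator [13] used in [1] is, up to an additive constant and a rescaling of $f$,

$$\hat H(f)=-\mathbb E_X\log\mathbb E_Y\,e^{-\|f(X)-f(Y)\|^2/2},$$

where $X,Y\sim\mu$ are independent. Given $n\ge2$ independent labeled samples $Y_i\sim\mu$, the *soft nearest-neighbor rule* assigns to $x$ the label of $Y_i$ with probability proportional to $e^{-\|f(x)-f(Y_i)\|^2/2}$.

**Theorem 5.** *Assume (H), let $(s,M)$ be admissible for $k$, and set $\tau=4s/\lambda$. Let $f$ be any local maximizer of $\hat H-\frac\tau2Q$ among maps $\mathcal X\to\mathbb R^d$. For every labeling, the soft nearest-neighbor rule has expected error at most*

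$$\frac{8s\alpha}{\lambda}+\frac{8\log M}{d}+\frac{2\log M+1}{\log n}.$$

*With the pair from Theorem 2(c), this is at most $C\log(2k)\big(\frac\alpha\lambda+\frac1d+\frac1{\log n}\big)$.*

*Proof.* See Appendix G. ∎

Maximizers exist whenever the augmentation graph is connected. On the distribution of Theorem 4 with $\alpha_0$ small, entropy maximization reaches error $\varepsilon$ in dimension $O(\varepsilon^{-1}\log k)$. Every covariance regularizer fails on it up to dimension $D$, which may be proportional to $k$.

## 6 A Generalization Bound for Compressed VICReg Features

Given a code and $n$ independent labeled samples, classify an input by the label of the first sample in its cell. If there is none, output any label.

**Theorem 6.** *Under (H), there is a code with at most $Ck$ cells, computed from $F(X)$ and chosen without labels, such that for every labeling,*

$$\mathbb E[\mathrm{error}]\le C\log(2k)\,\frac{\alpha}{\lambda}+\frac{Ck}{n}.$$

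*The expectation is over the code and the labeled sample.*

*Proof.* See Appendix G. ∎

### 6.1 Comparison with Earlier Bounds

The population bound of HaoChen et al. [4] is of order $\alpha/\lambda_{k+1}$ and uses $k$ real coordinates. Theorem 6 uses $\log_2k+O(1)$ bits and loses a factor $\log k$. The example in Appendix E shows that this loss is unavoidable even for binary labels.

The bound of [1] contains a regression residual of the unknown labels. Theorem 6 depends on the labels only through $\alpha$, and not on the number of classes. However, [1] and [4] also treat finite unlabeled samples, which we do not.

## 7 Limitations

The results concern population objectives, and the noise in $I(f)$ is fixed and isotropic. Theorems 4 and 5 optimize over unrestricted encoders. The codes are random and are obtained by a minimax argument. Theorem 5 requires $k^{O(1/\varepsilon)}$ labels for error $\varepsilon$, far more than Theorem 6.

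The constants are large, and $C_s$ grows as $s$ decreases to an integer. At an integer $s\ge2$, we only know that $R(k,s)$ lies between the orders $k^{1/s}$ and $k^{1/(s-1)}$. We report no experiments.

## 8 Conclusions

We determined how many nats the dimensions of VICReg are worth. Within a factor $s$, the guarantee of $k$ features costs $\Theta(k^{1/\lfloor s\rfloor})$ nats in the worst case, and independent factors are extremal. The same law sharply relates the log-determinant to the entropy, implies implicit compression, and gives entropy maximization an exponential advantage in dimension. The behavior at integer $s$, and finite-sample versions of these results, remain open.

---

# Appendix

## Table of Contents

- Appendix A recalls two known lemmas.
- Appendix B proves a packing bound for tensor powers.
- Appendix C proves Theorem 2(b) and (c).
- Appendix D proves Theorem 2(a).
- Appendix E proves Theorem 1.
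- Appendix F proves Theorem 3.
- Appendix G proves Theorems 4–6.

## A Known Lemmas

**Lemma A.1.** *Under (H), for every encoder $\psi$ there is an orthogonal projection $\Pi$ of rank at most $k$ with $\mathbb E\|\psi-\Pi\psi\|^2\le Q(\psi)/\lambda$.*

*Proof.* Write $\psi=\sum_i\phi_ic_i$ with vectors $c_i$, and project onto the span of $c_1,\dots,c_k$. The error is at most $\sum_{i>k}\|c_i\|^2$, while $Q(\psi)=\sum_i\lambda_i\|c_i\|^2$. ∎

The next kernel is a classical one on hyperbolic space [17].

**Lemma A.2.** *Given finitely many vectors $z_x$ and numbers $\rho_x>0$, set*

$$\Delta(x,y)=\frac{(\rho_x-\rho_y)^2+\|z_x-z_y\|^2}{2\rho_x\rho_y}.$$

*For every $p>0$, the matrix with entries $(1+\Delta(x,y))^{-p}$ is a Gram matrix of unit vectors. Moreover, $1-(1+\Delta)^{-p}\le p\Delta$.*

*Proof.* The diagonal entries equal $1$, and

$$(1+\Delta(x,y))^{-p}=\frac{(2\rho_x\rho_y)^p}{\Gamma(p)}\int_0^\infty t^{p-1}e^{-t\rho_x^2}e^{-t\rho_y^2}e^{-t\|z_x-z_y\|^2}\,dt$$

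is a mixture of positive semidefinite kernels. The inequality follows from convexity. ∎

## B A Packing Bound for Tensor Powers

The proof uses two earlier ideas. A cap of a ball lies in a smaller ball, as exploited in [18]. Rank can be bounded by comparing trace and Frobenius norm, as in [19].

**Lemma B.1.** *Let $1\le j\le J\le2j$ be integers, let $0<\varepsilon\le1$, and let $0<\gamma\le\varepsilon^2(J-j+1)/(8J)$. Let $T$ be a nonempty finite set of unit vectors with $|\langle u,u'\rangle|\le\gamma$ for $u\ne u'$. Suppose that an orthogonal projection $\Pi$ of rank at most $k$ satisfies $\|\Pi u^{\otimes J}\|\ge\varepsilon$ for all $u\in T$. Then*

$$\log|T|\le2\log(1/\gamma)+32j\,(32k/\varepsilon^4)^{1/j}.$$

*Proof.* Let $m=\frac12\log|T|$. We may assume that $e^m\ge1/\gamma$.

**A sub-Gaussian subset.** Write $\operatorname{rad}$ for the radius of the smallest enclosing ball. Choose a nonempty $T'\subseteq T$ that maximizes $|T'|e^{-m\operatorname{rad}(T')^2}$. Let $z$ and $r$ be the center and radius of its enclosing ball. Comparing with $T$, whose radius is at most $1$, gives $|T'|\ge e^m\ge1/\gamma$.

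Fix a unit vector $e$ and $t\ge0$. Each $u\in T'$ with $\langle u-z,e\rangle\ge t$ satisfies $\|u-z-te\|^2\le r^2-t^2$. By maximality, a uniformly random $V\in T'$ therefore satisfies

$$\mathbb P(\langle V-z,e\rangle\ge t)\le e^{-mt^2}.$$

Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection onto the span of $z$. Let $V'$ be an independent copy of $V$. We have $\langle V_\perp,V'_\perp\rangle=\langle V-z,V'_\perp\rangle$ and $\|V'_\perp\|\le1$. Integrating the two-sided tail bound gives

$$\mathbb E\langle V_\perp,V'_\perp\rangle^{2j}\le2\,j!/m^j\le2(j/m)^j. \tag{4}$$

The Gram matrix of $T'$ has operator norm at most $1+\gamma|T'|$, so $\mathbb E\|V_\parallel\|^2\le1/|T'|+\gamma\le2\gamma$.

**Counting dimensions.** Expand $u^{\otimes J}$ into $2^J$ terms according to the pattern of parallel and perpendicular factors. Different patterns lie in orthogonal subspaces. Let $h(u)$ be the sum of the terms with at least $j$ perpendicular factors. By Markov's inequality,

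$$\|u^{\otimes J}-h(u)\|^2=\mathbb P\big(\mathrm{Bin}(J,\|u_\parallel\|^2)\ge J-j+1\big)\le\frac{J\|u_\parallel\|^2}{J-j+1}.$$

The mean of this over $T'$ is at most $\varepsilon^2/4$. The triangle inequality in $L^2$ then gives $\mathbb E\|\Pi h(V)\|^2\ge\varepsilon^2/4$.

We also have $|\langle h(u),h(u')\rangle|\le2^J|\langle u_\perp,u'_\perp\rangle|^j$. Put $A=\mathbb E\,h(V)h(V)^\top$. By Cauchy–Schwarz and (4),

$$\frac{\varepsilon^4}{16}\le(\operatorname{tr}\Pi A)^2\le k\operatorname{tr}A^2=k\,\mathbb E\langle h(V),h(V')\rangle^2\le2k\Big(\frac{16j}{m}\Big)^j.$$

Hence $m\le16j(32k/\varepsilon^4)^{1/j}$. ∎

## C Quantization up to a Constant Factor

We prove Theorem 2(b) and (c). If $Q(f)=0$, then $f$ is constant on each connected component of the augmentation graph. There are at most $k$ components, so $k$ centers give zero error. Assume from now on that $Q(f)>0$.

Let $N(x,t)=\{y:\|f(y)-f(x)\|\le t\}$. For a parameter $\theta>0$, define

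$$\rho(x)=\min\{t>0:t^2\mu(N(x,t))\ge\theta\}.$$

Inclusion of balls shows that $|\rho(x)-\rho(y)|\le\|f(x)-f(y)\|$. These radii and the greedy selection below follow Mettu and Plaxton [20].

**Step 1: choosing centers.** Scan $\mathcal X$ in order of nondecreasing $\rho$. Keep $x$ unless $N(x,4\rho(x))$ contains a point that is already kept. Let $B$ be the image of the kept points under $f$.

The balls $N(x,\rho(x))$ around kept points are disjoint. Every $y$ in such a ball has $\rho(y)\ge\rho(x)/2$. Otherwise $y$ was scanned before $x$, so some earlier kept point has its image within $\rho(x)+4\rho(y)<3\rho(x)$ of $f(x)$, which is impossible. Each ball therefore contributes at least $\theta/4$ to $\mathbb E\rho^2$. It follows that

$$\mathbb E\operatorname{dist}(f(X),B)^2\le16\,\mathbb E\rho^2,\qquad|B|\le4\,\mathbb E\rho^2/\theta. \tag{5}$$

**Step 2: a test encoder.** Apply Lemma A.2 with $z_x=f(x)$, $\rho_x=\rho(x)$ and $p=200$ to obtain unit vectors $v(x)$. For an integer $J\ge1$, set $\psi(x)=\rho(x)v(x)^{\otimes J}$. Then

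$$\|\psi(x)-\psi(y)\|^2=(\rho(x)-\rho(y))^2+2\rho(x)\rho(y)\big(1-(1+\Delta)^{-200J}\big)\le401J\|f(x)-f(y)\|^2 .$$

Let $\Pi$ be the projection that Lemma A.1 gives for $\psi$, and let $S=\{x:\|\Pi v(x)^{\otimes J}\|^2\ge\frac12\}$. Then

$$\mathbb E[\rho^2\mathbf 1_{S^c}]\le802\,J\,Q(f)/\lambda. \tag{6}$$

**Step 3: covering $S$.** Let $T$ be a maximal subset of $S$ in which distinct points have $\Delta>1/50$. Such points satisfy $0\le\langle v(x),v(y)\rangle\le1.02^{-200}\le1/32$. We bound $|T|$ by a number $M_0$ that does not depend on $\theta$.

- For (b), take $J=2j$. Lemma B.1 with $\varepsilon^2=1/2$ and $\gamma=1/32$ gives $|T|\le M_0:=\exp(Cjk^{1/j})$.
- For (c), take $J=\lceil\log4k\rceil$. The tensors $v(x)^{\otimes J}$ for $x\in T$ have pairwise inner products in $[0,1/(4k)]$, so their Gram matrix has norm at most $1+|T|/(4k)$. Thus $|T|/2\le\sum_{x\in T}\|\Pi v(x)^{\otimes J}\|^2\le k+|T|/4$, which gives $|T|\le M_0:=4k$.

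Every $y\in S$ has $\Delta(x,y)\le1/50$ for some $x\in T$. The ratio $t=\|f(x)-f(y)\|/\rho(x)$ then satisfies $25t^2\le\rho(y)/\rho(x)\le1+t$. Hence $t\le1/4$ and $\rho(y)\le\frac54\rho(x)$.

Letting the radius increase to $\rho(x)$ in the definition of $\rho$ shows that $\mu(N(x,\rho(x)/4))\le\theta/\rho(x)^2$. Therefore

$$\mathbb E[\rho^2\mathbf 1_S]\le2M_0\theta. \tag{7}$$

Now choose $\theta=JQ(f)/(\lambda M_0)$. By (6) and (7), $\mathbb E\rho^2\le804\,JQ(f)/\lambda$. By (5), we have $|B|\le CM_0$, and the error is at most $CJQ(f)/\lambda$. ∎

## D Quantization with the Sharp Constant

Subtracting the nearest center is discontinuous and can increase the invariance loss. The first lemma gives a substitute that does not. It combines a regularization of Lasry–Lions type [21] with Maurey's sampling argument [22].

**Lemma D.1.** *For every nonempty finite subset $B$ of a Euclidean space, there is a map $a$ of that space into itself such that:*

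1. *the map $z\mapsto z-a(z)$ is $1$-Lipschitz;*
2. *$\|z-a(z)\|\le\operatorname{dist}(z,B)$;*
3. *for every integer $t\ge1$, the point $a(z)$ is within $\sqrt{2/t}\,\operatorname{dist}(z,B)$ of an average of $t$ points of $B$, with repetitions allowed.*

*Proof.* For each $z$, choose a distribution $q$ on $B$ that minimizes

$$\|z-\mathbb E_qb\|^2+\mathbb E_q\|z-b\|^2,$$

and put $a(z)=\mathbb E_qb$. The minimum is at most $2\operatorname{dist}(z,B)^2$, and its second term is at least $\operatorname{dist}(z,B)^2$. This proves item 2. It also bounds the total variance of $q$ by $2\operatorname{dist}(z,B)^2$, so averaging $t$ independent samples from $q$ proves item 3.

For item 1, write the objective as $\|a\|^2-4\langle z,a\rangle+\mathbb E_q\|b\|^2+2\|z\|^2$. Let $(q,a)$ and $(q',a')$ correspond to $z$ and $z'$. First-order optimality of $q$ in the direction of $q'$ gives

$$\langle2a-4z,\,a'-a\rangle+\mathbb E_{q'}\|b\|^2-\mathbb E_q\|b\|^2\ge0.$$

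Adding the symmetric inequality yields $\|a-a'\|^2\le2\langle z-z',a-a'\rangle$. This is equivalent to $\|(z-a)-(z'-a')\|\le\|z-z'\|$. ∎

**Lemma D.2.** *Let $j\ge1$ be an integer and let $s_1>j$. There are $\delta,C'>0$, depending only on $j$ and $s_1$, with the following property. If (H) holds and an encoder $r$ satisfies $\mathbb E\|r\|^2>s_1Q(r)/\lambda$, then some set $B$ satisfies*

$$\log|B|\le C'k^{1/j},\qquad\mathbb E\operatorname{dist}(r(X),B)^2\le(1-\delta)\,\mathbb E\|r\|^2.$$

*Proof.* Choose $p,\varepsilon\in(0,1)$ so small that

$$\eta:=1-\frac{j+p}{(1-\varepsilon^2)s_1}>0.$$

Let $\rho=\|r\|$. On the set $\{\rho>0\}$, apply Lemma A.2 with all $z_x=0$ and exponent $p/j$ to obtain unit vectors $w(x)$. Define

$$v=(r/\rho)\otimes w,\qquad\psi=\rho\,v^{\otimes j},$$

and put $\psi=0$ where $\rho=0$.

Consider two points at which $r$ has nonzero norms $\rho,\rho'$, and let $c$ be the cosine of the angle between the two values. We use $1-ab\le(1-a)+(1-b)$ for $a,b\le1$, together with $1-c^j\le j(1-c)$. These give

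$$\begin{aligned}\|\psi-\psi'\|^2&=(\rho-\rho')^2+2\rho\rho'\big(1-c^j(1+\Delta)^{-p}\big)\\&\le(1+p)(\rho-\rho')^2+2j\rho\rho'(1-c)\\&\le(j+p)\|r-r'\|^2.\end{aligned}$$

The final bound is immediate if either norm is zero. Hence $Q(\psi)\le(j+p)Q(r)$.

Take $\Pi$ from Lemma A.1, and let $S=\{\rho>0,\ \|\Pi v^{\otimes j}\|\ge\varepsilon\}$. Then $(1-\varepsilon^2)\mathbb E[\rho^2\mathbf 1_{S^c}]\le(j+p)Q(r)/\lambda$. By the assumption on $r$,

$$\mathbb E[\rho^2\mathbf 1_S]\ge\eta\,\mathbb E\rho^2. \tag{8}$$

Set $\gamma=\varepsilon^2/(8j)$. Let $T$ be a maximal subset of $S$ with $|\langle v(x),v(y)\rangle|\le\gamma$ for distinct points. Lemma B.1 with $J=j$ gives $\log|T|=O(k^{1/j})$, with a constant depending only on $j$ and $s_1$. Put

$$\Lambda=2\gamma^{-j/p},\qquad B=\{0\}\cup\{\pm(\gamma/\Lambda)\,r(y):y\in T\}.$$

Each $x\in S$ has some $y\in T$ with $|\langle v(x),v(y)\rangle|>\gamma$. Both factors of this inner product then exceed $\gamma$ in absolute value. Thus $|c|>\gamma$ and $\rho(y)/\rho(x)\in[1/\Lambda,\Lambda]$.

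Choose $b=\pm(\gamma/\Lambda)r(y)$ with the sign of $c$. Its norm is $\beta\rho(x)$ for some $\beta\in[\gamma/\Lambda^2,\gamma]$. Therefore

$$\|r(x)-b\|^2\le(1-2\beta\gamma+\beta^2)\rho(x)^2\le(1-\gamma^2/\Lambda^2)\rho(x)^2.$$

Outside $S$, use the center $0$. By (8), the lemma holds with $\delta=\eta\gamma^2/\Lambda^2$. ∎

**Proof of Theorem 2(a).** Let $s_1=(s+j)/2$ and $E=Q(f)/\lambda$. As in Appendix C, we may assume $E>0$. Set $f_0=f$, and let $B_0$ be given by Theorem 2(b), so that its error is at most $CjE$.

Given $f_i$ and $B_i$, let $a$ be the map of Lemma D.1 for $B_i$. Set $a_i=a\circ f_i$ and $f_{i+1}=f_i-a_i$. Then

$$Q(f_{i+1})\le Q(f_i)\le Q(f),\qquad\mathbb E\|f_{i+1}\|^2\le\mathbb E\operatorname{dist}(f_i,B_i)^2.$$

Stop if $\mathbb E\|f_{i+1}\|^2\le s_1E$. Otherwise Lemma D.2 applies to $f_{i+1}$ and supplies $B_{i+1}$.

By induction, the error of $B_i$ is at most $(1-\delta)^iCjE$. The process therefore stops after $\ell\le C_s$ rounds, with

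$$f=\sum_{i<\ell}a_i+f_\ell,\qquad\mathbb E\|f_\ell\|^2\le s_1E.$$

Use item 3 of Lemma D.1 to replace each $a_i(x)$ by an average $\hat a_i(x)$ of $t$ points of $B_i$. Then

$$\Big\|f-\sum_{i<\ell}\hat a_i\Big\|_{L^2(\mu)}\le\sqrt{s_1E}+\ell\sqrt{2CjE/t}\le\sqrt{sE}$$

for some $t$ that depends only on $j$ and $s$. The function $\sum_i\hat a_i$ takes at most $\prod_i|B_i|^t\le\exp(C_sk^{1/j})$ values. These values are the required centers. ∎

## E Proof of Theorem 1

**Upper bounds.** Let $(s,M)$ be admissible. For a partition $P$, let $V_P(f)$ be the mean squared distance from $f(X)$ to its mean over the cell of $X$. Taking Voronoi cells in (3) shows that every $f$ satisfies

$$\min_P\big\{V_P(f)-sQ(f)/\lambda\big\}\le0,$$

where $P$ ranges over the finitely many partitions with at most $M$ cells.

The expression in braces is linear in the Gram matrix of $f$, and every positive semidefinite matrix is a Gram matrix. Apply the minimax theorem to the positive semidefinite matrices of trace one and the distributions on partitions. It gives a single distribution with $\mathbb E_PV_P(f)\le sQ(f)/\lambda$ for all $f$. This is an $s$-sufficient $M$-cell code.

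Theorem 2(a) and (c) now give the upper bounds in (a) and (c). For (b), let $C_0$ be the constant in Theorem 2(b). If $s\ge C_0$, apply that statement with $j=\lfloor s/C_0\rfloor$. Otherwise apply Theorem 2(a) with $j=1$ and factor $2$.

**Codes computed from the VICReg features.** Repeat the minimax argument with only the encoders $f=AF$, where $A$ is a matrix. The expression in braces is linear in $A^\top A$. The Voronoi partitions of these encoders are argmax partitions of affine functions of $F$. We obtain a code of this form that satisfies (2) on the span of $\phi_1,\dots,\phi_k$.

Write a general task as $g=g_0+g_1$, with $g_0$ in this span and $g_1$ orthogonal to it. Then $Q(g)=Q(g_0)+Q(g_1)$. By the triangle inequality and Cauchy–Schwarz,

$$\|g-\mathbb E[g_0\mid U]\|_{L^2}\le\sqrt{sQ(g_0)/\lambda}+\sqrt{Q(g_1)/\lambda}\le\sqrt{(s+1)Q(g)/\lambda}.$$

**Lower bounds.** Let $X$ be uniform on $\{\pm1\}^b$, and obtain $X'$ by resampling one uniformly chosen coordinate. A product of $\ell$ distinct coordinates is an eigenfunction with eigenvalue $2\ell/b$.

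For an integer $1\le j\le\log k$, take

$$b=\lfloor jk^{1/j}/e\rfloor\ge j,\qquad\lambda=2(j+1)/b.$$

Then (H) holds, because $\sum_{\ell\le j}\binom b\ell\le(eb/j)^j\le k$.

An $s$-sufficient $U$ satisfies $\mathbb E\operatorname{Var}(X_i\mid U)\le s/(j+1)$ for every coordinate $X_i$. Independence of the coordinates and Pinsker's inequality give

$$I(X;U)\ge\sum_iI(X_i;U)\ge\frac12\sum_i\mathbb E\big[\mathbb E[X_i\mid U]^2\big]\ge\frac b2\Big(1-\frac s{j+1}\Big). \tag{9}$$

Since $b\ge jk^{1/j}/(2e)$, the choice $j=\lfloor s\rfloor$ proves (a), and the choice $j=\lceil2s\rceil$ proves (b).

For $s<1$, take $\lambda=2/b$. Then (9) holds with $j=0$, and we let $b\to\infty$. For (c), take $X=X'$ uniform on $k$ points. Every task has $Q(g)=0$, so $U$ must determine $X$. ∎

The same example justifies the remark in Section 6.1. Suppose $I(X;U)\le A\log k$ for a constant $A$. Take $j$ to be a sufficiently small constant multiple of $\log k$, so that $b\ge8A\log k$. By the first two inequalities in (9), some coordinate cannot be predicted with error below $1/4$. As a binary label, this coordinate has $\alpha/\lambda=1/(4j+4)=O(1/\log k)$.

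## F Proof of Theorem 3

**(a)** Let $U$ be the index of the nearest center in Theorem 2(a). The capacity bound for the Gaussian channel gives

$$I(f)\le H(U)+I(X;Z\mid U)\le\log M+\tfrac12\mathbb E\operatorname{dist}(f(X),B)^2,$$

and (3) completes the proof.

**(b)** Write $f=\sum_i\phi_ic_i$. By Hadamard's inequality,

$$\log\det(\mathrm{Id}+\operatorname{Cov}f(X))\le\sum_{i\ge2}\log(1+\|c_i\|^2),$$

with equality when the $c_i$ are orthogonal. Optimizing each norm gives

$$\mathcal D(\tau)=\frac12\sum_{i\ge2:\ \tau\lambda_i<1}\big(\tau\lambda_i-1-\log(\tau\lambda_i)\big). \tag{10}$$

Let $\theta=(s+j)/(2s)<1$ and $\lambda=\theta/\tau$. Let $k$ be the number of eigenvalues below $\lambda$. By (10), $\mathcal D(\tau)\ge\frac12(k-1)(\theta-1-\log\theta)$, so $k\le C_s(1+\mathcal D(\tau))$.

Apply (a) with $\theta s\in(j,s)$ in place of $s$. It gives $I(f)\le C_sk^{1/j}+\frac{s\tau}2Q(f)$ for every $f$, which proves (b).

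**(c)** Keep the same $\theta$, and apply (a) with $\theta s$ and the given $\lambda$. The assumption states that $sQ(f)/(2\lambda)\le I(f)$. Hence $I(f)\le C_sk^{1/j}+\theta I(f)$, and we rearrange.

**Optimality.** Use the cube of Appendix E with $\tau=1/\lambda=b/(2j+2)$. Both $k$ and $\mathcal D(\tau)$ are of order $b^j$. For $f(x)=ax$ and small $a$,

$$J_{s\tau}(f)=b\Big(\frac{a^2}2-O(a^4)-\frac s{j+1}\cdot\frac{a^2}2\Big).$$

Since $s<j+1$, a small constant $a$ makes this at least a positive multiple of $b$. This rules out a smaller exponent in all three statements. ∎

## G Proofs of the Downstream Results

**Proof of Theorem 4.** Let an input be a pair consisting of a class in $\{1,\dots,k\}$ and a nuisance variable from any finite set. Both are uniform, and each view draws its nuisance independently. The label is the class.

Give each ordered pair of distinct classes probability $\alpha_0/k^2$ if both exceed $D$, and $\alpha_0/(2k^2)$ otherwise. Place the remaining mass on the diagonal so that the marginals are uniform. Then $\alpha\le\alpha_0$. Writing $\bar g$ for the class mean of $g$, we have

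$$Q(g)=2\,\mathbb E(g-\bar g)^2+\alpha_0\operatorname{Var}(\bar g)+\frac{\alpha_0}{2k^2}\sum_{c,c'>D}(\bar g(c)-\bar g(c'))^2.$$

Functions with $\bar g=0$ have eigenvalue $2$, so (H) holds with $\lambda=2$.

Moreover, $Q(g)\ge\alpha_0\operatorname{Var}(g)$. Equality holds exactly when $g$ depends only on the class and is constant on the classes above $D$. The centered functions of this kind form a space of dimension $D$. Every covariance matrix of size $d\le D$ is therefore realized by an encoder whose coordinates all attain equality.

Since $\Psi$ depends only on the covariance, every minimizer must attain equality in each coordinate. It thus merges the last $k-D$ classes. This gives the error bound, and also $I(f)\le H(f(X))\le(D/k)\log(ek)$. ∎

**Proof of Theorem 5.** Define

$$r(x,x')=\|f(x)-f(x')\|^2,\qquad m(x)=\mathbb E_{Y\sim\mu}\,e^{-r(x,Y)/2},\qquad w(x'\mid x)=\frac{\mu(x')e^{-r(x,x')/2}}{m(x)}.$$

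Let $\mathbb E_w$ refer to $X\sim\mu$ and $Y\sim w(\cdot\mid X)$.

*The entropy is small.* Stationarity under rescaling of $f$ gives $\mathbb E_wr=\tau Q(f)$. Consequently,

$$\hat H(f)=\mathbb E\,\mathrm{KL}(w(\cdot\mid X)\,\|\,\mu)+\tfrac12\mathbb E_wr\ge\tfrac\tau2Q(f).$$

Let $P$ be the Voronoi partition from (3). Restrict the expectation defining $m(x)$ to the cell of $x$, and apply Jensen's inequality. This gives

$$\hat H(f)\le\log M+V_P(f)\le\log M+\tfrac\tau4Q(f).$$

Combining the two bounds, $\hat H(f)\le2\log M$ and $\mathbb E_wr\le4\log M$.

*Neighbors share labels.* We average the second-order condition over output directions, as Mei et al. [15] do for semidefinite programs. Write $\delta g=g(X)-g(Y)$. The second derivative of the objective in the direction $g\,e_i$ is

$$\mathbb E_w(\delta g)^2-\mathbb E_X\operatorname{Var}_{w(\cdot\mid X)}(\delta g\,\delta f_i)-\tau Q(g),$$

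and it is nonpositive. Bound each variance by the second moment and average over $i\le d$:

$$\mathbb E_w(\delta g)^2\le\tau Q(g)+\tfrac1d\mathbb E_w[(\delta g)^2r].$$

Summing over the class indicators divided by $\sqrt2$ gives

$$\mathbb P_w(y(X)\ne y(Y))\le\tau\alpha+\frac{4\log M}{d}. \tag{11}$$

*Finitely many labels.* Fix $x$. The $n$ kernel weights are independent, lie in $[0,1]$, and have mean $m(x)$. By the Chernoff bound, their sum is below $nm(x)/2$ with probability at most $e^{-nm(x)/7}$. On the complementary event, bound the normalizing sum from below by $nm(x)/2$. The expected error at $x$ is therefore at most

$$2\,\mathbb P_w(y(Y)\ne y(x)\mid X=x)+e^{-nm(x)/7}.$$

Put $\iota=-\log m(x)\ge0$ and $t=\log n-\iota$. We claim that the last term is at most $(\iota+1)/\log n$. This is trivial for $t\le1$. For $t>1$, we have $e^t\ge e^2(t-1)\ge7\log t$, so

$$e^{-e^t/7}\le\frac1t\le\frac{\iota+1}{\iota+t}.$$

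Average over $x$, and use $\mathbb E\iota=\hat H(f)\le2\log M$ together with (11). ∎

**Proof of Theorem 6.** Take the code of Theorem 1(c) that is computed from $F$. It has $M\le Ck$ cells and is $s$-sufficient with $s=C\log(2k)$.

Let $g$ be the one-hot encoding of the label, so that $Q(g)=2\alpha$. For a partition $P$, the quantity $V_P(g)$ equals the probability that $X$ and an independent sample from its cell have different labels. Summing (2) over the coordinates of $g$ gives $\mathbb E_PV_P(g)\le2s\alpha/\lambda$.

When the cell of $X$ contains a labeled sample, the first such sample is distributed as $\mu$ conditioned on that cell. If the cells have masses $p_c$, the probability that the cell of $X$ contains no labeled sample is $\sum_cp_c(1-p_c)^n\le M/n$. The expected error is therefore at most $2s\alpha/\lambda+M/n$. ∎
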